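# Unbiased Differentially Private Sampling with Dummies Proportional to the Number of Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dummies make random sampling differentially private while keeping its bias exactly known. However, the known designs put dummies into every cell, and cells multiply with the number of attributes. This article shows that the number of statistics can take the place of the number of cells. For any linear statistics of rank $d$ and any budget $0<\epsilon\le1$, we construct a purely $\epsilon$-differentially private design that publishes exactly $m$ synthetic records and uses $O(d/\epsilon)$ dummies in total. The dummies are drawn independently of the population and announced, and subtracting them gives exactly unbiased estimates. If $m\ge\epsilon n+d$, where $n$ is the population size, the error is within an absolute factor of that of any given private method whose budget is smaller by an absolute factor. The comparison holds in all seminorms simultaneously, on average over the dummies, against the method's worst error over populations of all sizes. That method need not be unbiased or produce microdata. The order $d/\epsilon$ is optimal in the worst case. Our constants are large, and no efficient algorithm is claimed.

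*Keywords: Balanced sampling, Confidentiality, Marginal tables, Synthetic data, Unbiased estimation*

## 1 Introduction

Users of official statistics ask for a file of records, whereas differential privacy (Dwork et al., 2006) is most easily attained by adding noise to tables. Noisy tables can be negative or inconsistent, so they are usually fitted to a file afterwards; see Barak et al. (2007). The fitting causes a bias that depends on the confidential population, and users cannot simply subtract it.

This difficulty is not peculiar to a method of fitting. Abowd et al. (2021) consider $J$ disjoint counts read directly from a private file. If their total has squared error $O(\epsilon^{-2})$, then some count has squared error $\Omega(\epsilon^{-2}\log^2J)$ for some population, although Laplace noise achieves $O(\epsilon^{-2})$ for all of them.

Sampling with dummies takes another route. Machanavajjhala et al. (2008) and Hoshino (2023) draw $m$ records from a population enlarged by a known number of dummies in each cell. The expected sample is proportional to the enlarged population, and so the bias can be removed exactly. The question is how few dummies suffice. Hoshino (2023) shows that the dummies of quasi-multinomial sampling remain bounded in $m$ when $\epsilon>1$. For independent draws they grow with $m$, even under approximate privacy; see Vithana et al. (2026). Murakami et al. (2025) obtain pure privacy for any budget by combining Bernoulli sampling with a geometric number of dummies in each cell, where the size of the output is random.

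These designs share two costs. First, every cell receives dummies. With $p$ binary attributes there are $2^p$ cells, and the dummies overwhelm any real population even if users need only two-way tables. Second, the designs have sampling variance, which grows with the population, while the variance of additive noise does not.

We remove both costs together. Let the statistics of interest be linear and of rank $d$, and let $0<\epsilon\le1$. Our Theorem 2 converts any private method of answering them into a sampling design with $O(d/\epsilon)$ dummies in total, whatever the number of cells. The dummies are drawn and announced before the population is used. The resulting estimates are exactly unbiased. If the file has at least $\epsilon n+d$ records, the conversion loses only absolute factors, one in the privacy budget and one in the error. Here the error of the given method is its worst over populations of all sizes, and ours is averaged over the dummies. The guarantee holds for each single statistic as well as for the total and the maximum error.

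Thus $O(p^2/\epsilon)$ dummies serve all two-way tables of $p$ binary attributes. For a single table, the logarithmic penalty above disappears once users subtract the announced dummies. We know of no earlier design that is exactly unbiased for general linear statistics and has either this number of dummies together with bounded variance, or this accuracy guarantee.

The construction deletes most individuals, raises the weights of the others, and adds nonnegative noise. This outline is that of Murakami et al. (2025). Our noise, however, lives in the $d$-dimensional cone of possible tables, as a one-sided relative of the $K$-norm noise of Hardt and Talwar (2010). More importantly, our deletion is balanced, in the spirit of Deville and Tillé (2004). Balancing makes the fate of each individual depend on everyone else, and the main work is to keep this dependence within pure privacy.

Section 2 fixes the definitions. Section 3 states how many dummies are necessary and sufficient, with examples. Section 4 builds the design, and Section 5 discusses its limitations. Proofs are given in the Appendix.

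## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\mathbb R_{0+}$ for the nonnegative reals. For a real random variable $V$, let $\operatorname{rms}V=(\mathrm EV^2)^{1/2}$. All constants in $O(\cdot)$ are absolute.

### 2.1 Differential privacy

Let $\mathcal F_{n,J}$ be the set of vectors of $J$ nonnegative integers with sum $n$. A population is a vector $\vec n\in\mathcal F_{n,J}$, whose size $n\ge1$ is public. Two populations are *neighbors* if one results from the other by moving one individual to another cell.

**Definition 1** *A random mask $M$ is $\epsilon$-differentially private ($\epsilon$-DP) if*
$$\mathrm P(M(\vec n)\in B)\le e^\epsilon\,\mathrm P(M(\vec n')\in B)$$
*for all neighbors $\vec n,\vec n'$ and all measurable sets $B$.*

The statistics of interest are $A\vec n$, where $A$ is a real $q\times J$ matrix with columns $a_1,\dots,a_J$. Put $\bar a_j=(1,a_j)\in\mathbb R^{1+q}$, and let $\bar A$ be the matrix with these columns. The rank of the statistics is
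$$d:=\operatorname{rank}\bar A\le\min(q+1,J).$$

Errors are measured by a seminorm $\|\cdot\|$ on $\mathbb R^q$. Examples are the absolute error of one linear combination of the statistics, the Euclidean norm, and the maximum norm. For a mask $M$ with values in $\mathbb R^q$, defined for populations of all sizes, let
$$R_M(\|\cdot\|):=\sup_n\ \max_{\vec n\in\mathcal F_{n,J}}\operatorname{rms}\|M(\vec n)-A\vec n\|.$$
We say that $M$ has *bounded error* if this is finite for the Euclidean norm.

### 2.2 Sampling with dummies

A *sampling design* is a random mask whose output is a file $\vec m\in\mathcal F_{m,J}$. For a dummy vector $\vec\gamma\in\mathbb R_{0+}^J$, write $\gamma_\cdot=\sum_j\gamma_j$. As in Hoshino (2023), dummies need not be integers.

**Definition 2** *A sampling design is calibrated for $A$ with dummies $\vec\gamma$ if, for all $\vec n\in\mathcal F_{n,J}$,*
$$\mathrm E(A\vec m)=\frac m{n+\gamma_\cdot}\,A(\vec n+\vec\gamma).\tag{1}$$

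Equivalently, $A\vec n$ is estimated without bias by
$$\hat t:=\frac{n+\gamma_\cdot}m\,A\vec m-A\vec\gamma.\tag{2}$$

Every Bell polynomial design of Hoshino (2023), including multinomial, negative hypergeometric and quasi-multinomial sampling, is calibrated for the identity matrix. By the moment formula cited there, its estimate of $n_j$ has variance at least $(n+\gamma_\cdot)^2\pi_j(1-\pi_j)/m$, where $\pi_j=(n_j+\gamma_j)/(n+\gamma_\cdot)$.

## 3 Theory of Calibrated Sampling

### 3.1 Necessary dummies

We say that $A$ *contains a table of $k$ entries* if the cells can be partitioned into $k$ nonempty classes whose indicator vectors lie in the row space of $\bar A$. The following bound is elementary.

**Theorem 1** *Suppose that $A$ contains a table of $k\ge2$ entries. If an $\epsilon$-DP design is calibrated for $A$ with dummies $\vec\gamma$, then*
$$\gamma_\cdot\ge\frac k{e^\epsilon-1}.$$

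Hence no design calibrated for all cells escapes $J/(e^\epsilon-1)$ dummies. When $J$ is large, we must calibrate only the statistics that are wanted.

### 3.2 Sufficient dummies

The next theorem is our main result.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1$, and let $M$ be any $(\epsilon/C)$-DP mask with bounded error for $A$. Then there are a random seed $\xi$ and a dummy vector $\vec\gamma=\vec\gamma(\xi)$, constructed from $(A,\epsilon,M)$ alone, such that*
$$\gamma_\cdot\le Cd/\epsilon.$$
*For all positive integers $n$ and $m$, there is a sampling design depending on $\xi$ that satisfies the following.*

1. *For every value of $\xi$, the design is $\epsilon$-DP and is calibrated for $A$ with dummies $\vec\gamma$.*
2. *For every $\vec n\in\mathcal F_{n,J}$ and every seminorm,*
$$\operatorname{rms}\|\hat t-A\vec n\|\le C\Big(1+\frac{\epsilon n+d}m\Big)R_M(\|\cdot\|),\tag{3}$$
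*where the mean is taken over the seed and the sample.*

*If (3) is required only for one seminorm chosen in advance, the seed can be fixed, so that $\vec\gamma$ is not random.*

By the first assertion, the seed may be published. By Theorem 1, the order $d/\epsilon$ is optimal whenever $A$ contains a table whose number of entries is a fixed fraction of $d$.

Any design yields a private answer through (2). So, for a design whose error is bounded uniformly in $n$, the error cannot be below the best $R_M$ at the same budget. Theorem 2 gives the converse, up to absolute factors in the budget and the error, when $m\ge\epsilon n+d$.

For Laplace noise, $K$-norm noise and their linear transformations, dividing the budget by $C$ merely multiplies the error by $C$. For these masks, (3) is therefore a comparison at the same budget. Table 1 lists some consequences. Its first row uses Laplace noise on each cell, and its second uses Laplace noise on dyadic intervals (Hay et al., 2010). The last two use noise with density proportional to $\exp(-\epsilon\|z\|_\infty/C)$; see Steinke and Ullman (2016).

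Table 1: Exactly Unbiased $\epsilon$-DP Files ($\epsilon\le1$, $m\ge\epsilon n+d$)

| Statistics | Cells | Total dummies | Root mean squared error |
|---|---|---|---|
| One table | $J$ | $O(J/\epsilon)$ | $O(1/\epsilon)$ for each entry |
| All intervals of ordered cells | $J$ | $O(J/\epsilon)$ | $O(\epsilon^{-1}\log^{3/2}J)$ for each interval |
| Two-way tables of $p$ binary attributes | $2^p$ | $O(p^2/\epsilon)$ | $O(p^2/\epsilon)$ in the maximum norm |
| Any $q$ counts | arbitrary | $O(q/\epsilon)$ | $O(q/\epsilon)$ in the maximum norm |

A user may also ignore the dummies. By (1), the proportion in the file of any count in $A$ is then biased by at most $\gamma_\cdot/(n+\gamma_\cdot)\le Cd/(\epsilon n)$.

## 4 Balanced Sampling with Random Dummies

Since $n$ and $m$ are fixed, subtracting $a_1$ from every column of $A$ changes neither (1) nor the error of (2). We subtract $na_1$ from $M$ accordingly, and assume that $a_1=0$. The case $d=1$ is trivial, so let $d\ge2$.

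For $y\in\mathbb R^{1+q}$, we call the leading coordinate $y_0$ the *size* of $y$, and $\|y\|$ means the seminorm of the other $q$ coordinates. We abbreviate $R_M(\|\cdot\|)$ to $R$. The bounds below hold for every seminorm, and no step of the design depends on the seminorm.

Let $W=2^K$ be the least power of two not below $72/\epsilon$, and put
$$\eta=\frac1{1200W}.$$
For sufficiently large $C$, the mask $M$ of Theorem 2 is $\eta$-DP.

### 4.1 Reference noise

We first replace $M$ by additive noise. The averaging argument is that of Bhaskara et al. (2012).

**Lemma 1** *There are a subspace $\mathcal U\subset\mathbb R^q$ containing all $a_j$ and a random vector $\zeta\in\mathcal U$ with $\operatorname{rms}\|\zeta\|\le2R$. It has a bounded, continuous, positive density on $\mathcal U$, which changes by a factor between $e^{-\eta}$ and $e^\eta$ under translation by any $a_j$.*

Let $\Lambda$ be independent of $\zeta$ with density $(\eta/2)e^{-\eta|t|}$. Let $Z$ be the sum of two independent copies of $(\Lambda,\zeta)$, and let $h$ be its density on $\mathbb R\times\mathcal U$. Then
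$$\operatorname{rms}\|Z\|\le4R,\qquad\operatorname{rms}Z_0=\frac2\eta,\qquad e^{-2\eta}\le\frac{h(y+\bar a_j)}{h(y)}\le e^{2\eta}.\tag{4}$$
We use two copies because the second differences of $h$ are then of relative order $\eta^2$.

### 4.2 Balanced thinning

Let $x_i$ be the cell of the $i$th individual. The following algorithm concentrates the weight of the population on a small part of it.

**Algorithm 1** *Start with $w_i=1$ for all $i$. For $l=K,K-1,\dots,1$, repeat the following round $2l$ times.*

1. *Call $i$ active if $w_i=W2^{-l}$. For active $i$, put $v_i=l^3W2^{-l}\bar a_{x_i}$.*
2. *Draw independent fair signs $b_i=\pm1$ for the active individuals. With a fresh copy of $Z$, compute $D=\sum_ib_iv_i+Z$.*
3. *Draw signs $b'$ afresh from the conditional distribution of $b$ given $D$.*
4. *Multiply the weight of each active $i$ by $1+(b_i-b_i')/2$.*

In a round, an active individual is deleted, left unchanged, or doubled. The final weights are integers between $0$ and $W$. Nothing computed in this algorithm is published.

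Subtracting two sign vectors with nearly equal sums is the partial coloring method of Beck (1981). Dupré la Tour (2026) gives a private version that protects one entry of a matrix. In our version, the resampling in Step 3 makes the imbalance a difference of two copies of the reference noise.

**Theorem 3** *Under Algorithm 1, $\mathrm Ew_i=1$ for all $i$, and $S:=\sum_iw_i\bar a_{x_i}$ satisfies*
$$\operatorname{rms}\|S-\bar A\vec n\|\le16R,\qquad\operatorname{rms}(S_0-n)\le8/\eta.\tag{5}$$
*Let $P(\vec w)$ be the distribution of the weights for any population, possibly empty. Add one individual to any cell, and let $P^+(\vec w,w)$ be the joint distribution of the weights of the old individuals and the new one. Then, for every $\vec w$,*
$$\Big(1-\frac8W\Big)P(\vec w)\le P^+(\vec w,0)\le\Big(1+\frac2W\Big)P(\vec w),\qquad\sum_{w>0}P^+(\vec w,w)\le\frac6WP(\vec w).\tag{6}$$

Bernoulli sampling at rate $1/W$ also satisfies (6), but its error grows like $\sqrt n$. The bound (5) is free of $n$.

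The two properties are compatible because the signs of the new individual are symmetric. Its first-order influence on the others cancels, and only a second difference of $h$ remains. Early rounds can therefore use much less noise than late ones, and neither the errors nor the privacy losses accumulate over the $K$ levels.

### 4.3 Random dummies

Let $\mathcal C=\{\bar A\vec y:\vec y\in\mathbb R_{0+}^J\}$ be the cone of tables of weighted files. Its span has dimension $d$. Let $X$ have density proportional to $e^{-x_0/W}$ on $\mathcal C$, with respect to Lebesgue measure on the span.

This noise may be far more variable than $Z$ in some directions. We remove the excess by conditioning on the seed
$$\xi=X+Z,$$
where $Z$ is independent of $X$. The vector $X$ remains secret and is independent of Algorithm 1. Define the following functions of the seed:
$$g=\mathrm E(X\mid\xi),\qquad u=\mathrm E(\|X-g\|^2\mid\xi)^{1/2},\qquad u_0=\mathrm E((X_0-g_0)^2\mid\xi)^{1/2}.$$

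**Lemma 2** *We have $\mathrm Eg_0=dW$, $\operatorname{rms}u\le8R$ and $\operatorname{rms}u_0\le4/\eta$. Given any value of $\xi$, the vector $Y:=S+X$ lies in $\mathcal C$, has mean $\bar A\vec n+g$, and is $(\epsilon/2)$-DP.*

Put $\kappa=8/\eta+u_0$. We take as $\vec\gamma$ the nonnegative solution of least Euclidean norm of
$$\bar A\vec\gamma=g+\kappa\bar a_1.\tag{7}$$
It exists because $g\in\mathcal C$, and $\gamma_\cdot=g_0+\kappa$.

### 4.4 Fixing the size and rounding

The size of $Y$ is random, and dividing by it would cause bias. Instead, we cut off the excess size and restore its expectation by a size-biased draw.

Fix $\xi$. Let $\Delta=Y_0-n-g_0$, with positive and negative parts $\Delta_+$ and $\Delta_-$, and let $U=Y/Y_0$. Independently of $Y$, draw $U^*$ from
$$\mathrm P(U^*\in B)=\frac{\mathrm E\{\Delta_+1(U\in B)\}}\kappa+\Big(1-\frac{\mathrm E\Delta_+}\kappa\Big)1(\bar a_1\in B),\tag{8}$$
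where the expectations are conditional on $\xi$. Set
$$Y^*=Y-\Delta_+U+\Delta_-\bar a_1+\kappa U^*.$$
Write $\alpha=\max_j\|a_j\|$.

**Lemma 3** *Given any value of $\xi$, (8) is a probability distribution. The vector $Y^*$ is $\epsilon$-DP, lies in $\mathcal C$, has size exactly $n+\gamma_\cdot$, and has mean $\bar A(\vec n+\vec\gamma)$. Moreover,*
$$\operatorname{rms}\|Y^*-\bar A(\vec n+\vec\gamma)\|\le16R+u+2\alpha\kappa.$$

It remains to obtain integers. We use the binary rounding of Lovász et al. (1986). The signs come from the balancing theorem of Guo et al. (2026), in the form proved by Karingula and Lovett (2026).

**Lemma 4** *We have $\alpha\le16R/W$. Every $\vec y\in\mathbb R_{0+}^J$ with sum $m$ has a random rounding $\vec m\in\mathcal F_{m,J}$ such that $\mathrm E\vec m=\vec y$ and, for every seminorm,*
$$\operatorname{rms}\|A(\vec m-\vec y)\|\le32R/W.$$

**Algorithm 2** *The design of Theorem 2 consists of four steps.*

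1. *Draw $(X,\xi)$, repeating until $\gamma_\cdot\le2(dW+12/\eta)$. Announce $\vec\gamma$.*
2. *Run Algorithm 1, and form $Y$ and $Y^*$.*
3. *Let $\vec y$ be the nonnegative solution of least Euclidean norm of $\bar A\vec y=mY^*/(n+\gamma_\cdot)$.*
4. *Publish the rounding $\vec m$ of $\vec y$ given by Lemma 4.*

## 5 Concluding Discussion

Hoshino (2023) weighs sampling against additive noise. Sampling gives nonnegative integers, a fixed size and a known bias, while noise is usually more accurate. For linear statistics and $\epsilon\le1$, Theorem 2 shows that one design can have the advantages of both, up to absolute factors. The price is $O(d/\epsilon)$ announced dummies, and Theorem 1 shows that this price cannot be lowered in general.

The result has several limits. The published records are synthetic, and nothing is promised for statistics outside the row space of $\bar A$. The benchmark $R_M$ is uniform in the population size, so a biased method tailored to a small population can do better there. The simultaneous bound (3) is an average over the seed. We do not know whether one nonrandom dummy vector of total $O(d/\epsilon)$ can serve all seminorms.

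Our constants are far too large for direct use, and Step 3 of Algorithm 1 and the draw (8) can be expensive. Some computational cost is unavoidable in this generality. If one-way functions exist, accurate private synthetic data for all two-way tables cannot be generated in time polynomial in the numbers of attributes and individuals (Ullman and Vadhan, 2011). For structured systems of tables, efficient designs with small constants remain to be found.

## Appendix—Proofs

### Proof of Theorem 1

Equation (1) also holds for the row of ones, and hence for the whole row space of $\bar A$. Let $B$ be a class of the table, and put $\gamma_B=\sum_{j\in B}\gamma_j$. Take a population with nobody in $B$, and move one individual into $B$. The expected number of published records in $B$ changes from $m\gamma_B/(n+\gamma_\cdot)$ to $m(1+\gamma_B)/(n+\gamma_\cdot)$.

This number is nonnegative, so privacy gives $1+\gamma_B\le e^\epsilon\gamma_B$. Summing over the $k$ classes proves the claim. □

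### Proof of Lemma 1

For a positive integer $k$, let $N_2,\dots,N_J$ be independent and uniform on $[k]$, and let $N_1=Jk-\sum_{j\ge2}N_j\ge k$. Put $\zeta_k=M(\vec N)-A\vec N$.

Fix $j\ge2$. Let $\vec N'$ result from moving one individual from cell 1 to cell $j$, or in the opposite direction. Then $A\vec N'=A\vec N\pm a_j$, and the laws of $\vec N$ and $\vec N'$ are at total variation distance $1/k$. For continuous $\phi:\mathbb R^q\to[0,1]$,
$$\begin{aligned}\mathrm E\phi(\zeta_k\mp a_j)&=\mathrm E\phi(M(\vec N)-A\vec N')\\&\le e^\eta\,\mathrm E\phi(M(\vec N')-A\vec N')\le e^\eta\{\mathrm E\phi(\zeta_k)+1/k\}.\end{aligned}$$

Since $M$ has bounded error, a subsequence of $\zeta_k$ converges in law to some $\zeta_\infty$. By Fatou's lemma, $\operatorname{rms}\|\zeta_\infty\|\le R$ for every seminorm. By the display, the law of $\zeta_\infty\pm a_j$ is at most $e^\eta$ times that of $\zeta_\infty$. In particular, the span $\mathcal U$ of its support contains every $a_j$.

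Let $G$ be an independent centered Gaussian vector with covariance $q^{-1}\mathrm E(\zeta_\infty\zeta_\infty^\top)$. It is nondegenerate on $\mathcal U$, so $\zeta=\zeta_\infty+G$ has a density with the stated properties.

By John's theorem, each seminorm satisfies $|z|_H\le\|z\|\le\sqrt q\,|z|_H$ for some Hilbertian seminorm $|\cdot|_H$. Therefore
$$\mathrm E\|G\|^2\le q\,\mathrm E|G|_H^2=\mathrm E|\zeta_\infty|_H^2\le R^2,$$
and $\operatorname{rms}\|\zeta\|\le2R$. □

### Proof of Theorem 3

*Mean and error.* Condition on the state before a round. The pairs $(b,D)$ and $(b',D)$ have the same law. Hence $\mathrm E(b_i-b_i')=0$, and each weight is a martingale. Also, $Z':=D-\sum_ib_i'v_i$ has the law of $Z$.

A round at level $l$ changes $\sum_iw_i\bar a_{x_i}$ by
$$\frac1{2l^3}\sum_i(b_i-b_i')v_i=\frac{Z'-Z}{2l^3}.$$
There are $2l$ such rounds, and $\sum_l2l/l^3<4$. The triangle inequality and (4) give (5).

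*Second differences.* Let the new individual be in cell $j$. If it is active at level $l$, its vector is $v=l^3W2^{-l}\bar a_j$, an integer multiple of $\bar a_j$. Translation by $\pm v$ changes the logarithm of the density $h_1$ of $(\Lambda,\zeta)$, and that of $h$, by at most
$$\lambda_l:=2\eta\,l^3W2^{-l}=\frac{l^32^{-l}}{600}.$$
Since $\max_ll^32^{-l}=4$, $\sum_{l\ge1}l^42^{-l}=150$ and $\sum_{l\ge1}l^62^{-l}=9366$, we have
$$\lambda_l\le\frac1{150},\qquad\sum_l2l\lambda_l\le\frac12,\qquad\sum_l2^{l+1}\lambda_l^2\le0.06.\tag{9}$$

Because $h=h_1*h_1$,
$$h(z+v)+h(z-v)-2h(z)=\int\{h_1(y+v)-h_1(y)\}\{h_1(z-y)-h_1(z-y-v)\}\,dy.$$
The absolute value of this integral is at most $(e^{\lambda_l}-1)^2h(z)$. For $\beta=\pm1$, define
$$c(z)=\frac{h(z+v)+h(z-v)}{2h(z)},\qquad\pi(\beta\mid z)=\frac{h(z-\beta v)}{h(z+v)+h(z-v)}.$$
Then $\pi(\cdot\mid z)$ is a probability distribution, and
$$|\log c(z)|\le2\lambda_l^2,\qquad\pi(\beta\mid z)\le e^{\lambda_l}/2.\tag{10}$$

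*One round.* Suppose that $k\ge0$ old individuals are active. Write $z=D-\sum_ib_iv_i$ and $z'=D-\sum_ib_i'v_i$, where the sums run over these individuals. Without the new individual, $(b,D,b')$ has density
$$f=4^{-k}\frac{h(z)h(z')}{p(D)},\qquad p(D)=2^{-k}\sum_bh\Big(D-\sum_ib_iv_i\Big).$$
The density is the same if the new individual is present but inactive.

Suppose that it is active, with signs $\beta$ and $\beta'$. The denominator becomes $p(D)\bar c(D)$, where $\bar c(D)$ is a weighted mean of values of $c$. Since $h(z-\beta v)=2h(z)c(z)\pi(\beta\mid z)$, the density of $(b,D,b',\beta,\beta')$ is
$$4^{-k-1}\frac{h(z-\beta v)h(z'-\beta'v)}{p(D)\bar c(D)}=f\cdot\frac{c(z)c(z')}{\bar c(D)}\cdot\pi(\beta\mid z)\,\pi(\beta'\mid z').\tag{11}$$
By (10), the logarithm of the middle factor is at most $6\lambda_l^2$ in absolute value.

*All rounds.* Let $\omega$ list the triples $(b,D,b')$ of the old individuals in all rounds, and let $\tau$ list the signs of the new individual. The old weights at every time are determined by $\omega$, and the new weight by $\tau$. Let $F(\omega)$ and $F^+(\omega,\tau)$ be the densities without and with the new individual. Multiplying over the rounds and using (11), we get
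$$F^+(\omega,\tau)=F(\omega)\,\rho(\omega,\tau)\,Q_\omega(\tau).$$

Here $Q_\omega$ is the product of the factors $\pi$. For each fixed $\omega$, these are successive conditional distributions of the new signs, so $Q_\omega$ is a probability distribution of $\tau$. Let $Q$ be the law of $\tau$ when all its signs are independent and fair. By (9) and (10), $Q_\omega\le eQ$.

Let $L(\tau)$ be the sum of $\lambda_l^2$ over the rounds in which the new individual is active. Then $|\log\rho|\le6L\le0.02$ by (9), and hence $|\rho-1|\le12L$.

Under $Q$, an active individual is deleted, unchanged and doubled with probabilities $1/4$, $1/2$ and $1/4$. It reaches the weight $W2^{-l}$ with probability at most $2^l/W$, and is then active at that level for at most two rounds on average. Thus $\mathrm E_QL\le0.06/W$ by (9), and
$$\Big|\sum_\tau\rho\,Q_\omega-1\Big|\le12e\,\mathrm E_QL\le\frac2W.\tag{12}$$

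The final weight $w$ is positive only if it reaches $W$, or stays unchanged through all $2l$ rounds of some level $l$. Hence
$$Q(w>0)\le\frac1W+\sum_l\frac{2^l}W2^{-2l}\le\frac2W,$$
and
$$\sum_{\tau:\,w>0}\rho\,Q_\omega\le e^{1.02}\cdot\frac2W\le\frac6W.\tag{13}$$
Multiply (12) and (13) by $F(\omega)$, and integrate over those $\omega$ that produce $\vec w$. This yields (6). □

### Proof of Lemma 2

The section of $\mathcal C$ at size $t$ is $t$ times a polytope of dimension $d-1$. So $X_0$ has the gamma distribution with shape $d$ and scale $W$, and $\mathrm Eg_0=dW$. Since $X-g=\mathrm E(Z\mid\xi)-Z$, the bounds on $u$ and $u_0$ follow from (4) and Jensen's inequality.

Fix $\xi$. Clearly $Y\in\mathcal C$, and its mean follows from Theorem 3. The conditional density $\nu$ of $X$ is proportional to
$$e^{-x_0/W}\,h(\xi-x)\,1(x\in\mathcal C).$$
If $x-\bar a_j\in\mathcal C$, then $x\in\mathcal C$. Thus $\nu(x-\bar a_j)\le e^{1/W+2\eta}\nu(x)$ for all $x$, and
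$$\nu(x-w\bar a_j)\le3\nu(x),\qquad w=0,1,\dots,W.\tag{14}$$

Two neighbors both arise by adding one individual to the same population of size $n-1$. For that population, $Y$ has density
$$f(y)=\sum_{\vec w}P(\vec w)\,\nu\Big(y-\sum_iw_i\bar a_{x_i}\Big).$$
After an individual is added to cell $j$, the density is
$$f^+(y)=\sum_{\vec w,w}P^+(\vec w,w)\,\nu\Big(y-\sum_iw_i\bar a_{x_i}-w\bar a_j\Big).$$
Keeping only the terms with $w=0$, (6) gives $f^+\ge(1-8/W)f$. Using (14) for the other terms gives $f^+\le(1+20/W)f$. Therefore the densities of neighbors differ by a factor of at most
$$\frac{1+20/W}{1-8/W}\le e^{36/W}\le e^{\epsilon/2}.\qquad\square$$

### Proof of Lemma 3

All expectations are conditional on $\xi$. We have $\mathrm E\Delta=0$, and $\operatorname{rms}\Delta\le\kappa$ by (5). Hence
$$r:=\mathrm E\Delta_+/\kappa=\mathrm E\Delta_-/\kappa\le1/2,$$
and (8) is a probability distribution.

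Both $U$ and $U^*$ lie in the convex hull of the $\bar a_j$. Since $Y-\Delta_+U=\min(Y_0,n+g_0)U$, the vector $Y^*$ lies in $\mathcal C$ and has size $n+g_0+\kappa$. By (8),
$$\kappa\,\mathrm EU^*=\mathrm E(\Delta_+U)+\kappa(1-r)\bar a_1.$$
Therefore $\mathrm EY^*=\mathrm EY+\kappa\bar a_1$, which equals $\bar A(\vec n+\vec\gamma)$ by (7). Because $a_1=0$,
$$\|Y^*-\mathrm EY^*\|\le\|S-\bar A\vec n\|+\|X-g\|+\alpha(|\Delta|+\kappa),$$
which gives the error bound.

For privacy, note that $\Delta$ and $U$ are the same functions of $Y$ for two neighbors. By Lemma 2, the first term of (8) changes by a factor of at most $e^{\epsilon/2}$, and so does $r$. If $r'\le1/2$ is the value for the neighbor, then
$$\frac{1-r}{1-r'}\le\frac{1-e^{-\epsilon/2}r'}{1-r'}\le2-e^{-\epsilon/2}\le e^{\epsilon/2}.$$
Hence $U^*$ is $(\epsilon/2)$-DP. The independent pair $(Y,U^*)$ is $\epsilon$-DP, and $Y^*$ is a function of this pair and public quantities. □

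### Proof of Lemma 4

*Balancing.* We need the following statement. Its proof is that of Karingula and Lovett (2026), repeated here for general measures.

> Let $\mu$ be a probability measure on a Euclidean space, with mean $\bar\mu$, concentrated on a closed convex set $B$. Suppose that $\mu$ is within total variation distance $1/3$ of its translate by $6v_i$ for each $i\in[k]$. Then $\bar\mu+\sum_i\sigma_iv_i\in B$ for some signs $\sigma_i$.

We use induction on $k$, in all dimensions at once. The case $k=0$ is clear. Let $\mu^\pm$ be the translates of $\mu$ by $\pm3v_k$. With one more coordinate, define
$$\mu'=\tfrac12(\mu^+\vee\mu^-)\otimes\delta_0+\tfrac12(\mu^+\wedge\mu^-)\otimes\delta_1.$$
This is a probability measure with mean $(\bar\mu,\beta)$, where $\beta\ge1/3$. For $i<k$, it is within distance $1/3$ of its translate by $(6v_i,0)$, because
$$|s\vee t-s'\vee t'|+|s\wedge t-s'\wedge t'|\le|s-s'|+|t-t'|.$$

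Let $B'$ consist of the pairs $(x,s)$, $0\le s\le1$, such that $x+3Iv_k\subset B$ for some closed interval $I\subset[-1,1]$ of length $2s$. This set is closed and convex, and $\mu'(B')=1$. By induction, $(x,\beta)\in B'$ for some $x=\bar\mu+\sum_{i<k}\sigma_iv_i$. A closed subinterval of $[-1,1]$ of length at least $2/3$ contains $1/3$ or $-1/3$. Thus $x+v_k$ or $x-v_k$ lies in $B$, which completes the induction.

*Signs for one seminorm.* Let each $v_i$ be a difference of two columns of $A$. By Lemma 1, the law of $\zeta$ is within distance $12W\eta=0.01$ of its translate by $6Wv_i$. The set
$$B=\{z:\|z\|\le4\operatorname{rms}\|\zeta\|\}$$
has probability at least $15/16$. So the conditional law $\mu$ of $\zeta$ given $B$ is within distance $0.01+1/8<1/3$ of the same translates. Apply the statement to the vectors $Wv_i$. Since $\bar\mu\in B$,
$$\min_\sigma\Big\|\sum_i\sigma_iv_i\Big\|\le\frac8W\operatorname{rms}\|\zeta\|\le\frac{16R}W.\tag{15}$$
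Taking the single vector $a_j-a_1$ proves $\alpha\le16R/W$.

*Signs for all seminorms.* To each seminorm attach the vector, indexed by $\sigma$, with entries
$$\Big\|\sum_i\sigma_iv_i\Big\|^2-\frac{64}{W^2}\,\mathrm E\|\zeta\|^2.$$
These vectors form a convex cone, since a sum of squared seminorms is a squared seminorm. By (15), the cone misses the open positive orthant. A separating hyperplane gives one distribution of $\sigma$ under which
$$\operatorname{rms}\Big\|\sum_i\sigma_iv_i\Big\|\le\frac{16R}W\quad\text{for every seminorm.}\tag{16}$$
Multiplying $\sigma$ by an independent fair sign makes $\mathrm E\sigma=0$.

*Rounding.* Choose an integer $T$ with $2^T\ge J$. Let $s_j=y_1+\dots+y_j$ and $s_0=0$, and let $V$ be uniform on $[0,1)$. Replace $y_j$ by
$$2^{-T}\big(\lfloor2^Ts_j+V\rfloor-\lfloor2^Ts_{j-1}+V\rfloor\big).$$
This preserves the mean, the sum and nonnegativity. It changes $A\vec y$ by at most $J2^{-T}\alpha\le16R/W$.

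Next, for $t=T,\dots,1$, consider the coordinates that are odd multiples of $2^{-t}$. Their number is even, since the sum is an integer. Pair them, and transfer $\pm2^{-t}$ within each pair, using signs that satisfy (16). This also preserves the mean, the sum and nonnegativity, and all coordinates become multiples of $2^{-t+1}$. These steps end in $\mathcal F_{m,J}$, and their errors add up to at most $\sum_t2^{-t}\cdot16R/W\le16R/W$. □

### Proof of Theorem 2

By Lemma 2, an unrestricted seed satisfies $\mathrm E\gamma_\cdot\le dW+12/\eta$. Step 1 of Algorithm 2 therefore accepts a draw with probability at least $1/2$. Since $W<144/\epsilon$, an accepted seed has $\gamma_\cdot=O(dW)=O(d/\epsilon)$. Acceptance depends only on $\xi$, so it leaves the conditional law of $X$ given $\xi$ unchanged.

Fix $\xi$. The file is computed from $Y^*$ with no further use of the population, so it is $\epsilon$-DP by Lemma 3. The vector $\vec y$ has sum $m$, and Lemmas 3 and 4 give
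$$\mathrm E(\bar A\vec m)=\frac m{n+\gamma_\cdot}\,\mathrm EY^*=\frac m{n+\gamma_\cdot}\,\bar A(\vec n+\vec\gamma).$$
This proves the first assertion.

The error $\hat t-A\vec n$ is the sum of the last $q$ coordinates of $Y^*-\bar A(\vec n+\vec\gamma)$ and the vector $(n+\gamma_\cdot)A(\vec m-\vec y)/m$. Hence, given $\xi$,
$$\operatorname{rms}\|\hat t-A\vec n\|\le16R+u+\frac{32R}W\Big(\frac8\eta+u_0\Big)+\frac{32R}W\cdot\frac{n+\gamma_\cdot}m.\tag{17}$$
Acceptance at most doubles $\mathrm Eu^2$ and $\mathrm Eu_0^2$. By Lemma 2, the root mean square over the seed of the first three terms is $O(R)$. The last term is $O(R(\epsilon n+d)/m)$. This proves (3).

Finally, fix a seminorm. By Markov's inequality, some value of the unrestricted seed makes each of $g_0$, $u^2$ and $u_0^2$ at most four times its mean. None of these depends on $n$, $m$ or the population. For this value, $\gamma_\cdot=O(d/\epsilon)$ and (17) gives (3). □
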